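# On Polynomial-Time Algorithms for Convex Ridge Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the convex ridge bandit, the loss of action $x$ at round $t$ is $g_t(x^\top\theta)$, where the direction $\theta\in\mathbb R^d$ is unknown and the convex links $g_t$ are chosen by an adversary. The minimax regret over $T$ rounds is known to be $\tilde\Theta(d\sqrt T)$, but the upper bound rests on minimax duality and provides no efficient algorithm. We give a polynomial-time algorithm with regret $\tilde O(d\sqrt T)$ on any convex body presented by a membership oracle. The bound holds with high probability, for noisy observations and adaptively chosen links. The links need not be monotone, smooth or Lipschitz.

## 1 Introduction

In the *convex ridge bandit* an agent picks actions from a convex body $K\subset\mathbb R^d$, and the loss depends on the action through one hidden linear feature:
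$$\mathbb E\big[\text{loss at round }t\mid \text{action}=x\big]=g_t(x^\top\theta).$$
The agent knows neither the direction $\theta$ nor the convex links $g_t$, which may change every round. The model contains the stochastic linear bandit and generalized linear bandits with an unknown convex link. It also covers problems such as dosing, where several ingredients act through one effective quantity and both too little and too much are harmful.

Lattimore (2021) introduced the problem and bounded its minimax regret by $\tilde O(d\sqrt T)$, the rate for linear losses. As he points out, the proof does not yield an efficient algorithm. Guarantees for explicit algorithms have a worse dependence on $d$. Thompson sampling was analyzed by Bakhtiari et al. (2025) for monotone links and by Li (2026) for general links. One can also ignore the ridge structure and use a method for arbitrary convex losses (Bubeck et al., 2017; Fokkema et al., 2024; He and Zhang, 2026). The best adversarial bound we know along that route is $\tilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026). These results leave open whether the minimax rate can be reached in polynomial time.

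To answer this question we explore with Gaussians. Under a Gaussian design, the linear regression of a ridge function points exactly along $\theta$ (Brillinger, 1982). Lattimore and György (2023) and Fokkema et al. (2024) used Gaussian estimates of slope and curvature in convex bandits, and the latter related the constrained problem to the mean width of the polar body. We also use the principle that negative regret can pay for a restart (Hazan and Li, 2016; Bubeck et al., 2017).

| Algorithm | Regret upper bound | Notes |
|---|---|---|
| Kernel method (Bubeck et al., 2017) | $\tilde O(d^{10.5}\sqrt T)$ | All convex losses, polynomial time |
| Online Newton (Fokkema et al., 2024) | $\tilde O(d^{3.5}\sqrt T)$ | All convex losses, polynomial time |
| Bakhtiari et al. (2026) | $\tilde O(d^{1.5}\sqrt T)$ | All convex losses |
| Thompson sampling (Bakhtiari et al., 2025) | $\tilde O(d^{2.5}\sqrt T)$ | Bayesian, fixed monotone link |
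| Thompson sampling (Li, 2026) | $\tilde O(\mathrm{poly}(d)\sqrt T)$ | Bayesian, fixed link |
| Minimax duality (Lattimore, 2021) | $\tilde O(d\sqrt T)$ | Nonconstructive, oblivious adversary, in expectation |
| **This work** | $\tilde O(d\sqrt T)$ | **Polynomial time, adaptive adversary, high probability** |

*Table 1: Results that apply to convex ridge bandits.*

**Our Contributions.** We give, to our knowledge, the first polynomial-time algorithm with $\tilde O(d\sqrt T)$ regret for convex ridge bandits. It has two parts. The first is a recursive procedure that reduces the problem to linear losses at an additive cost of $\tilde O(\sqrt{dT})$. The second handles the linear losses by locating the two ends of $K$ in direction $\theta$ with $O(\log T)$ cuts, while a scalar learner moves between them.

Our constants and logarithmic factors are large, so the algorithm is not practical as it stands. The analysis also needs a single fixed direction. We do not treat losses that depend on several hidden directions.

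**Notations.** We write $[k]=\{1,\dots,k\}$, $\mathbf B$ for the Euclidean unit ball, and $\xi$ for a standard Gaussian vector. The Gaussian width of a set $P$ is $\mathbb E\sup_{x\in P}\xi^\top x$. The letters $C,c$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors.

## 2 Problem Settings

The convex body $K\subset\mathbb R^d$ is given by a membership oracle, a ball of radius $r_{\rm in}$ inside it, and a ball of radius $r_{\rm out}$ containing it. Running time counts real arithmetic operations, Gaussian draws and oracle calls.

Before play, the adversary fixes a unit vector $\theta$. Let $I=\{x^\top\theta:x\in K\}$ and let $W$ be the length of this interval. At round $t$ the adversary, knowing the past, chooses a convex function $g_t:I\to[0,1]$. We write $f_t(x)=g_t(x^\top\theta)$. The agent then plays $X_t\in K$ and observes $Y_t\in[0,1]$, whose mean given everything that precedes it is $f_t(X_t)$. The noiseless case $Y_t=f_t(X_t)$ is included. The regret is
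$$\mathrm{Regret}(T)=\sup_{x\in K}\sum_{t=1}^T\big(f_t(X_t)-f_t(x)\big).$$

## 3 Main Results

We first state the result for a link that does not change.

**Theorem 1.** *There is a polynomial-time algorithm such that, for $T\ge2$ and $g_1=\dots=g_T$,*
$$\mathbb E[\mathrm{Regret}(T)]\le C\,d\sqrt T\log^C T.$$

The same bound therefore holds for the Bayesian regret under any prior. Theorem 1 follows from the general result below with $\delta=1/T$, by cutting off any computation that exceeds the stated time.

**Theorem 2.** *For $T\ge2$ and $\delta\in(0,1/2]$, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathrm{Regret}(T)\le C\,d\sqrt T\log^C(T/\delta)$$
*and spends time $\mathrm{poly}\big(d,\log(T/\delta),\log(r_{\rm out}/r_{\rm in})\big)$ on each round.*

**Remark.** Linear losses with binary observations are a special case. The $\Omega(d\sqrt T)$ lower bound of Dani et al. (2008) thus shows that both theorems are optimal up to logarithmic factors.

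**Remark.** The regret bound depends neither on the slopes of the links nor on the shape or diameter of $K$.

## 4 Main Devices in the Proof of Theorem 2

Section 4.1 splits the regret of a Gaussian action into a linear term and a curvature term. Sections 4.2 and 4.3 give the procedures that control the curvature terms and the linear terms, respectively.

We assume $T\ge\max\{d,48\}$, since otherwise the regret bound is trivial. For sufficiently large absolute constants $\gamma\ge4$ and $C_0$, set
$$L=\lceil C_0\log(T/\delta)\rceil\ge10^4,\qquad m=2d+1,\qquad R=L^3,\qquad \Gamma=L^\gamma,$$
$$N=L\sqrt{mT},\qquad \eta=\frac1{10N},\qquad H=200LRN,\qquad \rho=\frac1{4R},\qquad \Lambda=\Gamma^3d\sqrt T.$$

### 4.1 Gaussian Probes

We need a Gaussian that stays inside a given body and is wide enough to estimate a linear function on all of it. This is supplied by theorems of Milman (2015) and Bizeul and Klartag (2025).

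**Proposition 3.** *Let $P$ be a convex body given as in Section 2. With probability at least $1-\delta/(8T)$, a polynomial-time routine returns a point $\mu_P$ and an invertible matrix $A_P$ such that:*

1. *$\mu_P+A_Py\in P$ whenever $\|y\|\le4R$;*
2. *$\mathbb P(\mu_P+4A_P\xi\notin P)\le e^{-L}$;*
3. *the set $A_P^{-1}(P-\mu_P)$ lies in $\Gamma^2d\,\mathbf B$ and has Gaussian width at most $\Gamma^2d$.*

We call this routine *rounding*. The proof is in Appendix A. There we also show that, after shrinking $K$ slightly at a cost of $1$ in regret, we may assume
$$\text{every } g_t \text{ is } (T^3/W)\text{-Lipschitz on } I. \tag{1}$$
From now on $K$, $I$ and $W$ refer to the shrunken body.

A *probe* is a pair $(x,A)$ with $x\in K$ and $A\in\mathbb R^{d\times m}$ of rank $d$. It is *admissible* if $x+Ay\in K$ for all $\|y\|\le L+1$ and $\mathbb P(x+A\xi\notin K)\le3e^{-L}$. To use the probe $(x_t,A_t)$ at round $t$, the agent draws $\xi_t\sim\mathcal N(0,I_m)$ and plays $x_t+A_t\xi_t$. If this point is outside $K$, it plays $x_t$ and replaces $Y_t$ by $0$.

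For the analysis, define
$$u_t=x_t^\top\theta,\qquad s_t=\|A_t^\top\theta\|,\qquad \nu_t=A_t^\top\theta/s_t.$$
Let $q_t(\sigma)=g_t(u_t+s_t\sigma)$ for $|\sigma|\le L$, and extend $q_t$ to $\mathbb R$ by its tangent lines at $\pm L$, taken from inside the interval. With $Z\sim\mathcal N(0,1)$, put
$$\ell_t=\mathbb E\,q_t(Z),\qquad a_t=\mathbb E[Zq_t(Z)],\qquad \kappa_t=\mathbb E[(Z^2-1)q_t(Z)],\qquad c_t=a_t/s_t.$$

**Proposition 4.** *Suppose the probe at round $t$ is admissible. Then $|a_t|\le1$, $|c_t|\le T^3/W$ and $0\le\kappa_t\le\min\{1,T^3s_t/W\}$. Given the past and $g_t$, the means of*
$$f_t(X_t),\qquad Y_t\xi_t,\qquad Y_t(\|\xi_t\|^2-m)$$
*are within $1/T$ of $\ell_t$, $\;a_t\nu_t=c_tA_t^\top\theta$, and $\kappa_t$, respectively. For every $u\in I$,*
$$\ell_t-g_t(u)\le c_t(u_t-u)+\kappa_t\Big(2-\frac{|u-u_t|}{(L+1)s_t}\Big). \tag{2}$$

The proof is in Appendix B. We call the two terms in (2) the *linear term* and the *curvature term*. The curvature term is negative for every comparator far from the probe.

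### 4.2 Zooming on Curvature

When enough curvature has accumulated at one place, the agent runs gradient descent there with a narrower Gaussian until the iterate leaves a ball. Against distant comparators, this descent is paid for by the accumulated curvature. Against nearby comparators, the slope needed to push the iterate out of the ball gives the agent negative regret.

Curvature is recorded at *stations*. A station consists of a reference probe $(\bar x,\bar A)$ and a counter, initially zero.

> **Algorithm 1.**
>
> **Play**(probe, station):
> 1. Use the probe for one round, obtaining $(Y,\xi)$. Add $Y(\|\xi\|^2-m)$ to the station's counter.
> 2. If the counter is at least $H$, reset it to zero and run **Zoom** on the station's reference probe.
> 3. Return $(Y,\xi)$.
>
> **Zoom**$(\bar x,\bar A)$: Set $B=\bar A/2$ and $y=0\in\mathbb R^m$. While $\|y\|<R$:
> 1. Choose a station opened by this call at a location within distance $1$ of $y$. If there is none, open one at location $y$ with reference probe $(\bar x+By,B)$.
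> 2. Get $(Y,\xi)$ from **Play** with probe $(\bar x+By,B)$ and that station.
> 3. Set $y\leftarrow y-\eta Y\xi$.

A round is *owned* by the procedure that called Play for it. A *batch* is the set of rounds added to one counter between consecutive resets. It is *full* if it ends with a reset and *incomplete* otherwise. Full batches correspond one-to-one to calls of Zoom.

### 4.3 Locating the Two Ends

The remaining losses are linear, of the form $c_t\,x^\top\theta$, with $c_t$ of either sign. The agent keeps two bodies $P^+$ and $P^-$, one around each end of $K$ in direction $\theta$, and shrinks them using *monitors*.

A monitor for a body $P$ receives vectors in $\mathbb R^d$ and keeps their sum $G$. After each one, it forms
$$\hat h(x)=G^\top A_P^{-1}(x-\mu_P)$$
and finds $x_{\rm lo},x_{\rm hi}\in P$ that minimize and maximize $\hat h$ to within $\Lambda$. It *fires* if $D:=\hat h(x_{\rm hi})-\hat h(x_{\rm lo})\ge64\Lambda$. Its *lower cap* and *upper cap* are then
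$$\{x\in P:\hat h(x)\le\hat h(x_{\rm lo})+D/8\}\quad\text{and}\quad\{x\in P:\hat h(x)\ge\hat h(x_{\rm hi})-D/8\}.$$

Write $\xi=(\xi^+,\xi^-,\xi^0)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$. Let $(\mu^\pm,A^\pm)$ be the roundings of $P^\pm$, and let $v=\mu^+-\mu^-$. For $w\in\mathbb R$ and $z=1/(1+e^{-w})$, define the probe $\Pi(w)=(x,A)$ by
$$x=z\mu^++(1-z)\mu^-,\qquad A\xi=zA^+\xi^++(1-z)A^-\xi^-+\rho z(1-z)\,\xi^0v.$$

> **Algorithm 2.** Run the following, stopping after $T$ rounds in total.
>
> *Epoch 0.* Round $K$ and open a station with reference probe $(\mu_K,[A_K\ 0])$. Repeatedly call Play with this probe and station, feeding $Y\xi^+$ to a monitor for $K$, until the monitor fires. Let $P^+$ be its lower cap and $P^-$ its upper cap.
>
> *Epochs $1,2,\dots$* Round $P^+$ and $P^-$ and start a new monitor for each. For each $\bar w\in\rho\mathbb Z\cap[-L,L]$, open a station with reference probe $\Pi(\bar w)$. Set $w=0$ and $k^+=k^-=1$. Repeat until a monitor fires:
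> 1. Get $(Y,\xi)$ from Play with probe $\Pi(w)$ and the station whose $\bar w$ is nearest to $w$.
> 2. Feed $Y\xi^+$ and $Y\xi^-$ to the monitors for $P^+$ and $P^-$, respectively.
> 3. Let $w'=w-\eta Y\xi^0$. If $w'\ge k^+$, set $w=0$ and increase $k^+$ by one. If $w'\le-k^-$, set $w=0$ and increase $k^-$ by one. Otherwise let $w$ be $w'$ clipped to $[-L,L]$.
>
> Replace each body whose monitor fired by its lower cap.

The resets in step 3 create negative regret that absorbs estimation error near the ends. Increasing learning rates serve a similar purpose in Agarwal et al. (2017) and Lee et al. (2020).

## 5 Proof of Theorem 2

In the analysis we regard the updates of $y$, $w$ and the monitors as made immediately after the corresponding round. Nested calls do not affect these variables, so this changes nothing.

For each monitor, let $h$ be the function defined like $\hat h$, but with each $Y_i\xi_i$ replaced by $a_i\nu_i$.

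**Proposition 5.** *There is an event $\mathcal G$ of probability at least $1-\delta$ on which rounding never fails and the following hold for all $t\le T$.*

*(a) The probe at round $t$ is admissible. If its station has reference probe $(\bar x,\bar A)$, then with $\bar u=\bar x^\top\theta$ and $\bar s=\|\bar A^\top\theta\|$ we have $|u_t-\bar u|\le2\bar s$ and $s_t\le2\bar s$.*

*(b) $\|\xi_t\|_\infty\le L$, $\;|\nu_t^\top\xi_t|\le L$, and $\sum_{i\le t}(f_i(X_i)-\ell_i)\le N$.*

*(c) Summing over the rounds $i\le t$ of any one batch, $\big|\sum_i\big(Y_i(\|\xi_i\|^2-m)-\kappa_i\big)\big|\le N$.*

*(d) Summing over the rounds $i\le t$ owned by any one call of Zoom, or by any one epoch other than epoch 0, $\big\|\sum_i\omega_i(Y_i\xi_i-a_i\nu_i)\big\|\le N$. For a call, the weights may be $\omega_i=1$ or $\omega_i=\nu_i^\top y_i/R$. For an epoch they may be, for either sign and any $k\in[L+1]$,*
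$$\omega_i=\mathbf 1\{\pm w_i\le k\}\,(1+e^{\pm w_i})/(2e^k).$$

*(e) Every monitor satisfies $|\hat h-h|\le\Lambda$ on its body.*

Let $\mathcal M$ be the set of rounds owned by the epochs of Algorithm 2, and let $M$ be the number of stations these epochs open.

**Proposition 6.** *On $\mathcal G$, calls of Zoom are nested at most $L$ deep and each opens at most $3R$ stations. For every $u\in I$,*
$$\sum_{t=1}^T\big(\ell_t-g_t(u)\big)\le\sum_{t\in\mathcal M}c_t(u_t-u)+6HM+4LR^2N.$$

**Proposition 7.** *On $\mathcal G$, there are at most $L$ epochs, and $\sum_{t\in\mathcal M}c_t(u_t-u)\le139L\Lambda$ for every $u\in I$.*

The proofs are in Appendices C, D and E. Proposition 7 gives $M\le L(8LR+1)\le9L^2R$. Including the cost of shrinking $K$, on $\mathcal G$ we obtain
$$\mathrm{Regret}(T)\le1+N+139L\Lambda+54L^2RH+4LR^2N\le C\,d\sqrt T\log^C(T/\delta).$$

It remains to bound the running time. A lower cap of $P$ contains $x_{\rm lo}+(P-x_{\rm lo})/16$, because $(D+\Lambda)/16\le D/8$. The analogous statement holds for an upper cap. Every body is therefore $K$ intersected with at most $L$ halfspaces, and contains a known ball of radius at least $16^{-L}r_{\rm in}/2$. Rounding and approximate linear optimization (Grötschel et al., 1988) over such a body take the stated time. The remaining work is matrix arithmetic and a search among at most $9LR$ stations. ∎

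## Appendix A. Proof of Proposition 3

A convex body is *isotropic* if its uniform distribution has mean zero and identity covariance. Write $\|x\|_P=\inf\{\lambda>0:x\in\lambda P\}$. We use three known results, none of which assumes symmetry.

* An isotropic body $P$ satisfies $\mathbf B\subset P\subset(d+1)\mathbf B$ (Kannan et al., 1995).
* For an absolute constant $\alpha$, every isotropic body $P$ satisfies
$$\mathbb E\sup_{x\in P}\xi^\top x\le Cd\log^\alpha(2d),\qquad \mathbb E\|\xi\|_P\le C\log^\alpha(2d).$$
The first is the $M^*$-bound of Milman (2015), in the form used by Bizeul and Klartag (2025). The second is the $M$-bound of Bizeul and Klartag.
* Let $P$ have centroid $b$ and covariance $\Sigma$. With probability $1-\delta'$, in time polynomial in $d$, $\log(r_{\rm out}/r_{\rm in})$ and $\log(1/\delta')$, one can compute $\mu$ and $S$ with $\|\Sigma^{-1/2}(\mu-b)\|\le1/2$ and $\Sigma/4\preceq SS^\top\preceq4\Sigma$ (Kannan et al., 1997).

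Take such $\mu$ and $S$, and let $\tilde P=S^{-1}(P-\mu)$. The first result gives
$$\tfrac14\mathbf B\subset\tilde P\subset5d\,\mathbf B. \tag{3}$$
It also gives $2\mu-b\in P$, and hence $(P-b)/2\subset P-\mu$.

The expectation of a convex function of a centered Gaussian is monotone in the covariance. The second result therefore shows that $\tilde P$ has Gaussian width at most $2Cd\log^\alpha(2d)$, and that $\mathbb E\|\xi\|_{\tilde P}\le4C\log^\alpha(2d)$. By (3), $\|\cdot\|_{\tilde P}$ is $4$-Lipschitz, so Gaussian concentration gives
$$\mathbb P\big(\|\xi\|_{\tilde P}>4C\log^\alpha(2d)+4\sqrt{2L}\big)\le e^{-L}.$$
Set $\mu_P=\mu$, $A_P=S/\Gamma$ and $\gamma=\max\{4,\alpha+1\}$. Since $d\le T$, the three claims follow for large $C_0$. ∎

**Reduction to (1).** Round the original body and replace it by $K'=(1-1/T)K+\mu_K/T$. By convexity, moving a comparator to its image in $K'$ increases its total loss by at most $1$.

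By (3), $\mu_K^\top\theta$ is at distance at least $W/(40d)$ from both ends of $I$. So $x^\top\theta$ is at distance at least $W/(40dT)$ from them for every $x\in K'$. At such points a convex function with values in $[0,1]$ has slope at most $40dT/W\le T^3/W$ in absolute value. The new interval is shorter than the old one, so (1) holds for $K'$.

## Appendix B. Proof of Proposition 4

We drop the index $t$. By admissibility, $\sigma\mapsto g(u_t+s\sigma)$ is convex with values in $[0,1]$ on $[-L-1,L+1]$. Together with (1), this shows that $q$ is convex and $\lambda$-Lipschitz, where $\lambda=\min\{1,T^3s/W\}$. Its second derivative is a nonnegative measure $\pi$ on $[-L,L]$ of mass at most $2\lambda$.

Let $\varphi$ be the standard normal density and $Q$ its upper tail. Integration by parts gives $a=\mathbb E\,q'(Z)$ and $\kappa=\int\varphi\,d\pi$. Since $\varphi\le1/2$, the bounds on $a$, $c$ and $\kappa$ follow.

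The component of $\xi$ orthogonal to $\nu$ is independent of $\nu^\top\xi$. Hence
$$\mathbb E[q(\nu^\top\xi)\,\xi]=a\nu,\qquad \mathbb E[q(\nu^\top\xi)(\|\xi\|^2-m)]=\kappa.$$
Both $f(X)$ and $\mathbb E[Y\mid\xi]$ equal $q(\nu^\top\xi)$ unless $x+A\xi\notin K$ or $|\nu^\top\xi|>L$. That event has probability at most $4e^{-L}$, and on it they differ from $q(\nu^\top\xi)$ by at most $2+|\nu^\top\xi|$. By Cauchy–Schwarz, each of the three errors is at most $C\sqrt m\,e^{-L/2}\le1/T$.

For (2), let $\sigma=(u-u_t)/s$. Convexity gives $g(u)\ge q(\sigma)$, so it suffices to prove
$$\ell+a\sigma-q(\sigma)\le\kappa\Big(2-\frac{|\sigma|}{L+1}\Big). \tag{4}$$
Both sides are linear in $q$ and vanish when $q$ is affine. Up to an affine function, $q$ is the $\pi$-mixture of the functions $(\sigma-r)_+$ for $r\in[0,L]$ and $(r-\sigma)_+$ for $r\in[-L,0)$. By symmetry we need only treat $q(\sigma)=(\sigma-r)_+$ with $r\in[0,L]$.

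For this function, $\ell=\varphi(r)-rQ(r)$, $a=Q(r)$ and $\kappa=\varphi(r)$. Using $\varphi(r)/(1+r)\le Q(r)\le1/2$, the left side of (4) is
$$\varphi(r)+Q(r)(\sigma-r)-(\sigma-r)_+\le\varphi(r)-Q(r)|\sigma-r|\le\varphi(r)\Big(1-\frac{|\sigma|-r}{1+r}\Big)\le\varphi(r)\Big(2-\frac{|\sigma|}{1+L}\Big).\qquad∎$$

## Appendix C. Proof of Proposition 5

Rounding is invoked at most $2T+2$ times, so it fails with probability at most $\delta/2$. We stop the process at the first failure.

**Part (a).** We first show that every probe or reference probe $(x,A)$ defined in Algorithm 2 satisfies
$$x+Ay\in K\ \text{ for }\|y\|\le2R,\qquad \mathbb P(x+2A\xi\notin K)\le3e^{-L}. \tag{5}$$
In epoch 0 this follows from Proposition 3. For $\Pi(w)$, the point $x+Ay$ is the midpoint of
$$z(\mu^++2A^+y^+)+(1-z)(\mu^-+2A^-y^-)\quad\text{and}\quad x+2\rho z(1-z)y^0v.$$
The first point lies in $K$ when $\mu^\pm+2A^\pm y^\pm\in P^\pm$. The second lies on the segment $[\mu^-,\mu^+]$ when $|y^0|\le2R$. Proposition 3 and the bound $\mathbb P(|\xi^0|>R)\le e^{-L}$ now give (5). In particular these probes are admissible.

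A probe used by Zoom at nesting depth $j\ge1$ has the form $(x+Ay',2^{-j}A)$, where $(x,A)$ satisfies (5) and $\|y'\|\le R\sum_{i\ge1}2^{-i}=R$. It is admissible because $R+L+1\le2R$ and
$$x+Ay'+2^{-j}A\xi=\tfrac12(x+2Ay')+\tfrac12(x+2^{1-j}A\xi).$$

For a station of Zoom, $s_t=\bar s$ and $|u_t-\bar u|\le\bar s$ by construction. In epoch 0 the probe equals the reference probe. In later epochs $|w-\bar w|\le\rho$, and the logarithms of $z$, $1-z$ and $z(1-z)$ are $1$-Lipschitz in $w$. So $s_t\le e^\rho\bar s$. Since $dz/dw=z(1-z)$, we also have
$$|u_t-\bar u|=|z-\bar z|\,|v^\top\theta|\le e^\rho\rho\,\bar z(1-\bar z)|v^\top\theta|\le e^\rho\bar s.$$

**Parts (b)–(d).** The bounds on $\xi_t$ are Gaussian tail bounds. For the sums, index each call, batch and epoch by its first round. Whether round $i$ belongs to it is determined before $\xi_i$ is drawn, and so is the weight $\omega_i\in[-1,1]$. Thus there are $O(TL)$ predictable weight sequences to consider.

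By Proposition 4, each sum differs from a martingale by at most $1$. Since $|Y_i|\le1$, the centered versions of $f_i(X_i)$ and $Y_i\xi_i$ are conditionally sub-Gaussian with an absolute constant. The centered version of $Y_i(\|\xi_i\|^2-m)$ is conditionally sub-exponential with parameter $C\sqrt m$.

Apply the martingale Hoeffding and Bernstein inequalities, coordinatewise in (d). For each weight sequence and each $t$, the stated bound fails with probability at most $Cme^{-cL}$. For large $C_0$, the total failure probability is at most $\delta/4$.

**Part (e).** We use Talagrand's comparison inequality (Vershynin, 2018, Section 8.6). Suppose $\mathbb Ee^{\lambda^\top V}\le e^{\beta^2\|\lambda\|^2}$ for all $\lambda$, and let $U\subset r\mathbf B$ have Gaussian width $\omega$. Then, with probability at least $1-2e^{-\tau^2}$,
$$\sup_{x\in U}|V^\top x|\le C\beta(\omega+\tau r).$$

Fix $t$ and the first round of an epoch, and condition on the history before that round. This fixes the monitored body $P$. The martingale part $V$ of the monitor's sum at time $t$ satisfies the hypothesis with $\beta=C\sqrt T$. Take $U=A_P^{-1}(P-\mu_P)$ and $\tau=\sqrt L$. By Propositions 3 and 4,
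$$\sup_P|\hat h-h|\le C\sqrt{TL}\,\Gamma^2d+\Gamma^2d\le\Lambda$$
with probability at least $1-2e^{-L}$. A union bound over at most $2T^2$ choices costs at most $\delta/4$. ∎

## Appendix D. Proof of Proposition 6

Fix $u\in I$. We sum (2) over all rounds, grouping curvature terms by batch and linear terms by owner.

**Batches.** By Proposition 5(a), the curvature term of a round is at most
$$\kappa_t\Big(3-\frac{|u-\bar u|}{4L\bar s}\Big),$$
where $\bar u,\bar s$ belong to its station. The counter is below $H$ before the last round of a batch. By Proposition 5(c), every batch therefore has $\sum\kappa_t\le H+N+1\le2H$, and every full batch has $\sum\kappa_t\ge H-N\ge H/2$. So the curvature terms of a batch sum to at most
$$6H\cdot\mathbf 1\{|u-\bar u|\le12L\bar s\}\quad\text{for any batch}, \tag{6}$$
$$6H-\frac{H|u-\bar u|}{8L\bar s}\quad\text{for a full batch}. \tag{7}$$

**One call.** Consider a call Zoom$(\bar x,\bar A)$, finished or not. Its *charge* is the sum of three quantities:

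* the curvature terms of the full batch that launched it;
* the linear terms of the rounds it owns;
* the curvature terms of the incomplete batches at its own stations.

All rounds it owns have the same $s_t=s:=\bar s/2$ and the same $\nu_t=\nu$. Put $\sigma=(u-\bar u)/s$. By (7), the launching batch contributes at most
$$6H-\frac{H|\sigma|}{16L}\le6H-11RN|\sigma|.$$

The linear term of an owned round is $a_t(\nu^\top y_t-\sigma)$. Let $y$ be the last iterate and $\hat a_t=Y_t\nu^\top\xi_t$. Expanding the square of the update $\nu^\top y\leftarrow\nu^\top y-\eta\hat a_t$ and telescoping gives
$$\sum\hat a_t\,\nu^\top y_t=-\frac{(\nu^\top y)^2}{2\eta}+\frac\eta2\sum\hat a_t^2\le-5N(\nu^\top y)^2+N.$$
By Proposition 5(d), replacing $\hat a_t$ by $a_t$ adds at most $RN$.

Each step has length at most $\eta L\sqrt m\le1/10$, so $\|y\|\le R+1/10$. Proposition 5(d) then gives $|\sum a_t|\le\|y\|/\eta+N\le11RN$. The linear terms thus sum to at most
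$$2RN-5N(\nu^\top y)^2+11RN|\sigma|.$$

Proposition 5(d) also shows that every iterate is within $\eta N=1/10$ of the line $\mathbb R\nu$. The stations of the call are more than $1$ apart, so their coordinates along $\nu$ differ by at least $4/5$. There are therefore at most $3R$ of them, and at most $31L$ have a coordinate within $12L$ of $\sigma$. Each station has at most one incomplete batch. By (6), these batches contribute at most $186LH$.

Adding the three bounds, the terms in $|\sigma|$ cancel. Since $H=200LRN$, $R=L^3$ and $L\ge10^4$, the charge is at most
$$6H+186LH+2RN-5N(\nu^\top y)^2\le4R^2N-5N(\nu^\top y)^2.$$
If the call has finished, then $\|y\|\ge R$ and so $(\nu^\top y)^2\ge R^2-1/100$. A finished call therefore has nonpositive charge. An unfinished call has charge at most $4R^2N$.

**Depth.** By (5), a station opened by Algorithm 2 has $\bar s\le W$. A round owned by a call at depth $j$ thus has $s_t\le2^{-j}W$, and $\kappa_t\le2^{-j}T^3$ by Proposition 4. If $j\ge4\log_2T$, a batch of such rounds has $\sum\kappa_t\le1<H/2$ and cannot be full. So the depth is at most $L$, and at most $L$ calls are unfinished at time $T$.

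**Summation.** The only terms not charged to a call are the linear terms of $\mathcal M$ and the incomplete batches at the $M$ stations of Algorithm 2. By (6), these batches contribute at most $6HM$. ∎

## Appendix E. Proof of Proposition 7

For a body $P$, let $W(P)$ be the length of $\{x^\top\theta:x\in P\}$. Since $a_t\nu_t=c_tA_t^\top\theta$, each monitor has $h(x)=\beta\,\theta^\top(x-\mu_P)$. For the monitors of $K$, $P^+$ and $P^-$, the coefficient $\beta$ equals
$$\beta^0=\sum c_t,\qquad\beta^+=\sum c_tz_t,\qquad\beta^-=\sum c_t(1-z_t),$$
respectively. In this appendix, sums run over the rounds owned so far by the current epoch.

### E.1 Monitors

**Lemma 8.** *On $\mathcal G$, a monitor for $P$ always satisfies $|\beta|W(P)\le69\Lambda$. When it fires, $|\beta|W(P)\ge62\Lambda$. Its lower cap then contains the minimizers of $h$ on $P$, its upper cap contains the maximizers, and each cap $P'$ has $W(P')\le W(P)/4$.*

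*Proof.* The oscillation $\max_Ph-\min_Ph$ equals $|\beta|W(P)$. By Proposition 5(e) it lies in $[D-2\Lambda,D+4\Lambda]$. It is therefore below $68\Lambda$ before firing and at least $62\Lambda$ upon firing. One round changes it by at most $2\Gamma^2d\le\Lambda$, because $|a_t|\le1$.

A minimizer $x$ of $h$ satisfies $\hat h(x)\le\hat h(x_{\rm lo})+2\Lambda$, so it lies in the lower cap. On that cap,
$$h-\min_Ph\le D/8+3\Lambda\le(D-2\Lambda)/4.$$
The upper cap is symmetric. ∎

### E.2 The Scalar Learner

**Lemma 9.** *On $\mathcal G$, consider an epoch other than epoch 0 in which $v^\top\theta\ge W/2$. At all times and for all $z^*\in[0,1]$,*
$$W\sum c_t(z_t-z^*)\le\Lambda.$$

*Proof.* First suppose that $z^*=1/(1+e^{-w^*})$ with $|w^*|\le L$. Define
$$\Phi(w)=(1-z^*)e^w+z^*e^{-w}+(1-2z^*)w.$$
Then $\Phi$ is convex, $\Phi(0)=1$, $\Phi(w)\ge\Phi''(w)-|w|$, and
$$\Phi'(w)=(1-z^*)(1+e^w)-z^*(1+e^{-w})=\frac{z-z^*}{z(1-z)}.$$
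In particular $\Phi$ is minimized at $w^*$, so clipping does not increase it.

Let $\hat b_t=Y_t\xi_t^0$, and let $b_t=\rho z_t(1-z_t)c_t\,v^\top\theta$ be the last coordinate of $a_t\nu_t$. Since $\eta|\hat b_t|\le1/10$, we have $|w'_t|<L+1$. Hence $k^\pm\le L+1$ and there are at most $2L$ resets. For the current values of $k^\pm$, put
$$J=(1-z^*)e^{k^+}+z^*e^{k^-}.$$
Every iterate so far lies in $[-k^-,k^+]$, so $\Phi''(w_t)\le J$. Taylor's theorem gives
$$\eta\hat b_t\Phi'(w_t)\le\Phi(w_t)-\Phi(w_t')+\eta^2L^2J.$$

We sum this inequality. The first and last iterates contribute at most $L+1$. Each reset contributes $\Phi(0)-\Phi(w'_t)\le L+2-\Phi''(w'_t)$. The last reset that increased $k^+$ had $\Phi''(w'_t)\ge(1-z^*)e^{k^+-1}$. If there was no such reset, the right side of this inequality equals $1-z^*$. The same applies to $k^-$, so the values $\Phi''(w_t')$ at resets sum to at least $J/e-1$. Therefore
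$$\sum\big(\Phi(w_t)-\Phi(w'_t)\big)\le(L+1)+2L(L+2)+1-J/e\le3L^2-J/e.$$

Proposition 5(d) gives $\sum(b_t-\hat b_t)\Phi'(w_t)\le2NJ$. Since $\eta TL^2\le N$ and $10/e>3$,
$$\rho\,v^\top\theta\sum c_t(z_t-z^*)=\sum b_t\Phi'(w_t)\le10N(3L^2-J/e)+3NJ\le30L^2N.$$
It follows that $W\sum c_t(z_t-z^*)\le240L^2RN$.

Any other $z^*\in[0,1]$ is within $e^{-L}$ of a value already treated. As $|c_t|\le T^3/W$, this adds at most $T^4e^{-L}\le1$. Finally, $240L^2RN+1\le\Lambda$. ∎

### E.3 The Epochs

In epoch 0, $u_t$ is constant. By Lemma 8 its linear terms sum to at most $|\beta^0|W\le69\Lambda$.

Suppose epoch 0 ends. Replacing $(\theta,g_t)$ by $(-\theta,g_t(-\,\cdot))$ changes neither the losses nor the event $\mathcal G$, so we may assume $\beta^0<0$. We claim that in every later epoch:

> $P^+$ contains a maximizer of $x^\top\theta$ over $K$, $P^-$ contains a minimizer, and $W(P^\pm)\le W/4$.

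Lemma 8 gives the claim for epoch 1. If it holds in some epoch, then $v^\top\theta\ge W/2$. Lemma 9 with $z^*=0$ and $z^*=1$ gives $W\beta^+\le\Lambda$ and $W\beta^-\ge-\Lambda$.

If the monitor for $P^+$ fires, then $|\beta^+|W\ge62\Lambda$, which forces $\beta^+<0$. Its lower cap thus keeps the maximizers of $x^\top\theta$. Likewise, the monitor for $P^-$ can fire only when $\beta^->0$, and then its lower cap keeps the minimizers. The claim follows by induction.

Since $|\beta^\pm|\le T^4/W$, firing requires $W(P^\pm)\ge W/T^4$. Each cut divides this length by at least four. There are therefore at most $4\log_2T+2\le L$ epochs.

Finally, write $I=[u_{\min},u_{\max}]$ and $u=z^*u_{\max}+(1-z^*)u_{\min}$. In any epoch after epoch 0,
$$u_t-u=W(z_t-z^*)-z_t\big(u_{\max}-\theta^\top\mu^+\big)+(1-z_t)\big(\theta^\top\mu^--u_{\min}\big).$$
Multiply by $c_t$ and sum. By the claim and Lemmas 8 and 9,
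$$\sum c_t(u_t-u)\le\Lambda+|\beta^+|W(P^+)+|\beta^-|W(P^-)\le139\Lambda.$$
Summing over at most $L$ epochs completes the proof. ∎
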